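# A Short Proof of the Linear Relationship Between Surface and Interior Currents Under Gaussian Modal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Currents inside an ocean eddy are seldom measured and must be predicted from the sea surface. Su et al. (2026) motivate their predictor by a proposition on a quasi-geostrophic model. Its modal coefficients are independent zero-mean Gaussian fields, independent of surface temperature, with twice differentiable covariances and a mean-square convergent velocity series. The proposition states that the interior current is a linear function of surface current and temperature, plus an independent Gaussian residual. We give a self-contained proof under these assumptions, using one orthogonal projection and one characteristic-function identity. The method is classical and requires no covariance inversion, eigenfunction expansion or martingale. The regression formula is exact when surface currents are given on a finite grid, as in the original definition, and temperature is given wherever it enters the model. When currents are given on the whole surface, the formula holds as a mean-square limit. A two-mode example with analytic covariances shows that this limit cannot in general be removed.

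**Keywords:** conditional mean, functional linear model, Gaussian process, oceanic eddy, orthogonal projection.

## 1 Introduction

Satellites observe the surface of a mesoscale eddy, whereas steering an underwater glider requires the currents below it. Quasi-geostrophic theory connects the two by splitting the flow into a part driven by surface buoyancy and a sum of vertical modes (Wang et al., 2013). Su et al. (2026) placed Gaussian priors on the modal coefficients. Their Proposition 1 states that the regression of interior currents on the surface fields is then linear, and it motivates their convolutional network. That proposition is the subject of this paper.

Conditioning on a Gaussian field has often been studied through measures on function spaces. Mandelbaum (1984) used measurable linear transformations on Hilbert spaces, and Tarieladze and Vakhania (2007) constructed Gaussian disintegrations on Banach spaces. Owhadi and Scovel (2015) worked with shorted operators, and Steinwart (2024) with Banach-valued martingales. However, these results begin with a random element of a function space. The assumptions of the proposition only give mean-square convergence at each location.

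A more elementary approach treats Gaussian prediction as orthogonal projection in a space of random variables (Doob, 1953; Parzen, 1961; Janson, 1997). The closest formulation to ours is that of Berrendero et al. (2020), who define functional linear regression through the closed span of the predictor's values. Such a regression need not have a square-integrable coefficient function (He et al., 2010), and a Gaussian conditional mean need not be continuous in the data (LaGatta, 2010). A complete proof must therefore also specify the sense in which the regression integrals exist.

This paper makes two contributions. First, we prove the proposition from the Hilbert projection theorem and the uniqueness theorem for Fourier transforms of finite measures, without quoting any result on Gaussian conditioning. The residual is constructed before the coefficients. A single error identity then covers gridded and continuous data, including singular covariances. Second, we determine when the regression formula holds with a fixed coefficient. It always does on a grid, but on the whole surface it can fail even for analytic covariances.

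The projection principle is due to the classical literature above. Our claim of simplicity is relative to the routes through covariance inverses and conditional measures, and we do not claim to shorten the textbook projection argument itself. The original derivation is in Section S7 of the supplement to Su et al. (2026). That supplement was not available to us, so we neither use it nor compare with it line by line.

Section 2 describes the model and the linear predictors. Section 3 states and proves the proposition. Section 4 studies the regression coefficients, and Section 5 discusses the assumptions. A standard differentiability check and the proofs for Section 4 appear in the Supplementary Material (SM) after the references.

## 2 Scientific problem and physical model

Let $\mathcal D=\mathcal D_x\times\mathcal D_y$ be a compact rectangle with nonempty interior. Horizontal locations are denoted by $s=(x,y)$ and $r$, depth by $z\in[-H,0]$, and the horizontal gradient by $\nabla$. Time is fixed and omitted. Equalities between random variables hold almost surely.

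### 2.1 Geostrophic model

Let $S$ be the sea surface temperature anomaly and $\boldsymbol\omega=(v,-u)^{\mathsf T}$ the geostrophic velocity. Equation (4.2) of Su et al. (2026) reads $\boldsymbol\omega=\mathbf A+\boldsymbol\eta$, where

$$
\mathbf A(s,z)=\int_{\mathcal D}\nabla G(s-r,z)S(r)\,dr,
\qquad
\boldsymbol\eta(s,z)=\sum_{j=0}^{\infty}F_j(z)\nabla\theta_j(s).
\tag{2.1}
$$

The Green's function $G$ and the vertical modes $F_j$ are known. The model presupposes that $\mathbf A(s,z)$ is a well-defined measurable function of $S$. The hypotheses of the proposition are as follows.

**Condition (C).** The fields $\theta_0,\theta_1,\dots$ are independent zero-mean Gaussian processes whose covariance functions $\mathcal C_j$ are twice differentiable. The family $\{\theta_j\}$ is independent of $S$. The series in (2.1) converges in mean square at every $(s,z)$.

Twice differentiability ensures that $\nabla\theta_j$ exists in mean square (Section S1 of the SM). The covariance of the modal part is

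$$
\mathbb E\{\boldsymbol\eta(s,z)\boldsymbol\eta(r,z')^{\mathsf T}\}
=\sum_{j=0}^\infty F_j(z)F_j(z')\nabla_s\nabla_r^{\mathsf T}\mathcal C_j(s,r).
\tag{2.2}
$$

We write $K_z(s,r)$ for this matrix when $z'=0$.

### 2.2 Surface data and linear predictors

Surface currents are given on a set $\mathbb O$. Su et al. (2026) define the surface fields on a finite satellite grid, but write the regression with integrals over $\mathcal D$. To cover both readings, we let $\mathbb O$ be either a finite grid or all of $\mathcal D$. The surface data generate

$$
\mathcal F=\sigma\{S,\ \boldsymbol\omega(r,0):r\in\mathbb O\}.
$$

Here $S$ comprises all temperature values that enter (2.1), since the regression formula uses those values. For gridded temperature, integrals against $S$ are read as grid sums throughout.

Fix a target $(s,z)$. A *weight* $T$ is a $2\times2$ matrix of finite signed measures on $\mathbb O$. A coefficient function corresponds to $T(dr)=T(r)\,dr$, and a finitely supported weight gives a finite sum. The predictor in equation (4.5) of Su et al. (2026) has the form

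$$
\Phi^T(s,z)=\int_{\mathbb O}T(dr)\,\boldsymbol\omega(r,0)
+\int_{\mathcal D}\{\nabla G(s-r,z)-\tilde T(r)\}S(r)\,dr.
\tag{2.3}
$$

Their $\mathcal T_z(s;\cdot)$ and $\tilde{\mathcal T}_z(s;\cdot)$ correspond to $T$ and $\tilde T$, and we take

$$
\tilde T(r)=\int_{\mathbb O}T(dr')\,\nabla G(r'-r,0).
$$

Call $T$ *admissible* if $T\boldsymbol\eta:=\int T(dr)\boldsymbol\eta(r,0)$ exists as a mean-square (Bochner) integral and the order of integration can be exchanged to give $\int T(dr)\mathbf A(r,0)=\int\tilde T(r)S(r)\,dr$. Every finitely supported weight is admissible by linearity, so this adds no assumption to the model. For an admissible weight, the two integrals just equated cancel in (2.3), leaving

$$
\Phi^T(s,z)=\mathbf A(s,z)+T\boldsymbol\eta.
\tag{2.4}
$$

Its prediction loss is therefore

$$
Q(T)=\mathbb E\|\boldsymbol\eta(s,z)-T\boldsymbol\eta\|^2.
$$

By (2.2), the function $Q$ is determined by $\{\mathcal C_j\}$ and the known modes. Let $Q_*$ be its infimum over finitely supported weights.

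We address three questions.

- Q1. Is the interior current a predictor of the form (2.3) plus an independent Gaussian residual?
- Q2. How are the weights computed from the prior covariances?
- Q3. Does a single weight always suffice on the whole surface?

## 3 Linear model for interior currents

### 3.1 Conditional mean and residual

The first result is Proposition 1 of Su et al. (2026), with the meaning of the integrals made explicit (Q1).

**Proposition 1.** *Under Condition (C), $\boldsymbol\omega=\Phi+\boldsymbol\xi$, where $\Phi$ is $\mathcal F$-measurable and $\boldsymbol\xi$ is a zero-mean Gaussian process independent of $\mathcal F$. For each $(s,z)$ and every admissible weight $T$,*

$$
\mathbb E\|\Phi(s,z)-\Phi^T(s,z)\|^2=Q(T)-Q_*.
\tag{3.1}
$$

*Moreover, the following hold with weights determined by $\{\mathcal C_j\}$ and the known modes.*

*(i) If $\mathbb O$ is a finite grid, then $Q$ has a minimizer $T$, and $\Phi(s,z)=\Phi^T(s,z)$.*

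*(ii) If $\mathbb O=\mathcal D$, then $\Phi^{T_n}(s,z)\to\Phi(s,z)$ in mean square for any finitely supported weights with $Q(T_n)\to Q_*$.*

Given the surface data, $\boldsymbol\omega$ is thus Gaussian with mean $\Phi$. This requires no distributional or moment assumption on $S$.

The limit in (ii) is itself linear in the data. If $Q(T_n)-Q_*\le 2^{-n}$, the expected squared errors in (3.1) are summable, so the convergence is almost sure. The data at which the linear maps $\Phi^{T_n}(s,z)$ converge form a vector space, and the limit is linear on that space.

### 3.2 Proof of Proposition 1

Let $\mathcal G$ be the closed linear span in $L^2(\mathbb P)$ of the variables $\theta_j(s)$. It contains the components of $\boldsymbol\eta$, which arise from these variables by linear combinations and mean-square limits. For every event $B\in\sigma(S)$,

$$
\mathbb E(\mathbf 1_B\,e^{\mathrm iV})=\mathbb P(B)\,e^{-\mathbb E(V^2)/2},
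\qquad V\in\mathcal G.
\tag{3.2}
$$

Indeed, Condition (C) gives this for finite linear combinations of the $\theta_j(s)$. Both sides are continuous in $V\in L^2(\mathbb P)$, because $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$.

*Decomposition.* Let $\mathcal H\subset\mathcal G$ be the closed span of the components of $\boldsymbol\eta(r,0)$, $r\in\mathbb O$. Let $\mathbf m(s,z)$ be the componentwise orthogonal projection of $\boldsymbol\eta(s,z)$ onto $\mathcal H$, and put

$$
\Phi=\mathbf A+\mathbf m,\qquad \boldsymbol\xi=\boldsymbol\eta-\mathbf m.
$$

Then $\boldsymbol\omega=\Phi+\boldsymbol\xi$. Since $\mathbf A$ is a function of $S$, the $\sigma$-field $\mathcal F$ is also generated by $S$ and $\{\boldsymbol\eta(r,0):r\in\mathbb O\}$. Hence $\Phi$ is $\mathcal F$-measurable.

*Residual.* Let $U$ be any finite linear combination of components of $\boldsymbol\xi$, at any locations and depths, and let $V\in\mathcal H$. These are orthogonal elements of $\mathcal G$, so $\mathbb E(U+V)^2=\mathbb E(U^2)+\mathbb E(V^2)$. Applying (3.2) to $U+V$ and to $V$ gives

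$$
\mathbb E(\mathbf 1_B\,e^{\mathrm iV}e^{\mathrm iU})
=\mathbb E(\mathbf 1_B\,e^{\mathrm iV})\,e^{-\mathbb E(U^2)/2}.
\tag{3.3}
$$

Taking $V=0$ and $B$ the sure event shows that $\boldsymbol\xi$ is a zero-mean Gaussian process. Now let $\mathbf U$ and $\mathbf V$ be finite vectors of values of $\boldsymbol\xi$ and of $\{\boldsymbol\eta(r,0):r\in\mathbb O\}$, respectively. By uniqueness of Fourier transforms, (3.3) yields

$$
\mathbb P(B,\mathbf V\in E,\mathbf U\in E')=\mathbb P(B,\mathbf V\in E)\,\mathbb P(\mathbf U\in E')
$$

for all Borel sets $E,E'$. The events $B\cap\{\mathbf V\in E\}$ are closed under intersection and generate $\mathcal F$. Thus $\boldsymbol\xi$ is independent of $\mathcal F$.

*Regression formula.* For admissible $T$, the components of $T\boldsymbol\eta$ lie in $\mathcal H$. By Pythagoras' theorem,

$$
Q(T)=\mathbb E\|\boldsymbol\xi(s,z)\|^2+\mathbb E\|\mathbf m(s,z)-T\boldsymbol\eta\|^2.
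$$

By the definition of $\mathcal H$, finitely supported weights make the last term arbitrarily small, so $Q_*=\mathbb E\|\boldsymbol\xi(s,z)\|^2$. By (2.4), $\mathbf m-T\boldsymbol\eta=\Phi-\Phi^T$. This proves (3.1), and hence (ii). When $\mathbb O$ is finite, the span defining $\mathcal H$ is finite-dimensional and already closed. Some weight then makes the last term zero, which proves (i). $\square$

## 4 Regression coefficients

This section computes the weights and examines the limit in Proposition 1(ii). Neither result is needed for the proof above.

### 4.1 Explicit forms

The weights are obtained from normal equations (Q2).

**Proposition 2.** *Assume Condition (C) and fix $(s,z)$.*

*(i) An admissible weight satisfies $\Phi(s,z)=\Phi^T(s,z)$ if and only if*

$$
\int_{\mathbb O}T(dr')K_0(r',r)=K_z(s,r)\qquad\text{for all }r\in\mathbb O.
\tag{4.1}
$$

*On a grid $\{r_1,\dots,r_p\}$, one solution has masses*

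$$
\big(T(\{r_1\}),\dots,T(\{r_p\})\big)
=\big(K_z(s,r_1),\dots,K_z(s,r_p)\big)\,\mathbf K^{+},
\tag{4.2}
$$

*where $\mathbf K^+$ is the Moore–Penrose inverse of the block matrix $\mathbf K=(K_0(r_a,r_b))_{a,b\le p}$.*

*(ii) Let $\mathbb O=\mathcal D$. Suppose in addition that $K_0$ is continuous and that all square-integrable coefficient functions are admissible. For each $\lambda>0$, the equation*

$$
\lambda T_\lambda(r)+\int_{\mathcal D}T_\lambda(r')K_0(r',r)\,dr'=K_z(s,r)
\tag{4.3}
$$

*has a unique square-integrable solution, and $\Phi^{T_\lambda}(s,z)\to\Phi(s,z)$ in mean square as $\lambda\downarrow0$.*

Part (i) shows that (2.3) is exact on the whole surface whenever the formal expression $K_zK_0^{-1}$ defines an admissible solution of (4.1). It is the analogue of Proposition 4 of Berrendero et al. (2020), and (4.2) is the usual kriging formula.

Part (ii) is Tikhonov regularization; see Klebanov et al. (2021) for regularized linear conditional expectations. It shows that ordinary coefficient functions can replace point masses in the limit. Given continuity of $K_0$, its admissibility assumption follows from Young's inequality and Fubini's theorem if $S$ has square-integrable paths and $\nabla G(\cdot,0)$ is locally integrable.

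### 4.2 Necessity of the limit

The answer to Q3 is negative, even for the vertical modes of a uniformly stratified ocean.

**Proposition 3.** *Let $\mathbb O=\mathcal D$, $S=0$ and $F_j(z)=\cos(j\pi z/H)$. There is a prior satisfying Condition (C), with two nonzero modes and real analytic covariances, that has the following property. For every $s$ and every integer $q\ge0$, no continuous linear functional $L$ on $C^q(\mathcal D;\mathbb R^2)$ represents the first component of $\Phi(s,-H/2)$ as $L\{\boldsymbol\omega(\cdot,0)\}$.*

This excludes integrable coefficient functions, finite measures, and their derivatives of any finite order. The proposition of Su et al. (2026) would therefore be false if read as asserting one such coefficient for conditioning on the whole surface. Proposition 3 is an explicit instance, within the eddy model, of the discontinuity studied by LaGatta (2010).

## 5 Discussion

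The linear relationship has a simple source. Once the temperature-driven flow is subtracted, every remaining variable lies in one Gaussian space independent of temperature. Orthogonality in that space gives both the independence of the residual and the error identity (3.1).

The proof also shows the role of each assumption. Differentiability and mean-square convergence serve only to define $\boldsymbol\eta$. Independence between modes is used only for joint Gaussianity and for the form of (2.2). Proposition 1 therefore extends to correlated, jointly Gaussian modes, with the cross-covariances included in $Q$.

Our convergence statements concern one target location at a time. Convergence of whole fields in a function-space norm is a stronger conclusion, which Steinwart (2024) obtains for Banach-valued Gaussian variables.

## Supplementary Material

### S1 Mean-square gradients

We recall the standard argument. Fix $j$, a location $s$ and a coordinate direction $e$. Put

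$$
c(a,b)=\mathcal C_j(s+ae,s+be),\qquad D_a=\{\theta_j(s+ae)-\theta_j(s)\}/a,
$$

with one-sided increments at the boundary. For $0<|a|\le|b|$, the mean value theorem gives an $a'$ between $0$ and $a$ such that

$$
\mathbb E(D_aD_b)=\frac{\partial_1c(a',b)-\partial_1c(a',0)}{b}
=\partial_2\partial_1c(0,0)+o(1)\qquad(b\to0).
$$

The last step uses the differentiability of $\partial_1c$ at the origin and $|a'|\le|b|$. By symmetry the same limit holds for $|b|\le|a|$. Hence $\mathbb E(D_a-D_b)^2\to0$, and the mean-square derivative exists. It agrees almost surely with the pathwise derivative when the latter exists.

Passing to the limit in one factor at a time gives $\mathbb E\{\nabla\theta_j(s)\nabla\theta_j(r)^{\mathsf T}\}=\nabla_s\nabla_r^{\mathsf T}\mathcal C_j(s,r)$. Independence of the modes and mean-square convergence of the series then give (2.2).

### S2 Proof of Proposition 2

(i) By (2.4), $\Phi=\Phi^T$ at $(s,z)$ exactly when $T\boldsymbol\eta=\mathbf m(s,z)$. Since the components of $T\boldsymbol\eta$ lie in $\mathcal H$, this holds exactly when those of $\boldsymbol\eta(s,z)-T\boldsymbol\eta$ are orthogonal to $\mathcal H$. That condition is

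$$
\mathbb E\big[\{\boldsymbol\eta(s,z)-T\boldsymbol\eta\}\boldsymbol\eta(r,0)^{\mathsf T}\big]=0\qquad\text{for all }r\in\mathbb O,
$$

which is (4.1).

On a grid, write (4.1) as $\mathbf T\mathbf K=\mathbf k$, where $\mathbf k=(K_z(s,r_1),\dots,K_z(s,r_p))$. It has a solution $\mathbf T_0$ by Proposition 1(i). Hence $\mathbf k\mathbf K^+\mathbf K=\mathbf T_0\mathbf K\mathbf K^+\mathbf K=\mathbf k$, so (4.2) is also a solution.

(ii) Continuity of $K_0$ makes $\boldsymbol\eta(\cdot,0)$ mean-square continuous on the compact set $\mathcal D$. Thus $J:T\mapsto T\boldsymbol\eta$ is bounded from $L^2(\mathcal D;\mathbb R^{2\times2})$ to $L^2(\mathbb P;\mathbb R^2)$, with adjoint $(J^*Y)(r)=\mathbb E\{Y\boldsymbol\eta(r,0)^{\mathsf T}\}$. Equation (4.3) reads

$$
(\lambda I+J^*J)T_\lambda=J^*\boldsymbol\eta(s,z).
$$

Since $J^*J$ is nonnegative, this has a unique solution, which minimizes $Q(T)+\lambda\|T\|_{L^2}^2$. Therefore $\limsup_{\lambda\downarrow0}Q(T_\lambda)\le Q(T)$ for every square-integrable $T$.

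By mean-square continuity, each $\boldsymbol\eta(r,0)$ is the limit of its averages over shrinking neighborhoods of $r$ in $\mathcal D$. Replacing point masses by these averages shows that the infimum of $Q$ over square-integrable $T$ is at most $Q_*$. Thus $\limsup_{\lambda\downarrow0}Q(T_\lambda)\le Q_*$, and (3.1) gives the convergence. $\square$

### S3 Proof of Proposition 3

Let $Z_0,Z_1,\dots$ be independent standard normal variables. Set $\theta_j=0$ for $j\ge2$, and

$$
\theta_0(x,y)=Z_0x,\qquad
\theta_1(x,y)=\sum_{k\ge1}2^{-k}Z_k\Big\{x+\frac{x^{k+1}}{(k+1)!}\Big\}.
$$

For each $q$, the functions in braces are bounded in $C^q(\mathcal D)$ uniformly in $k$. The series therefore converges in $C^q(\mathcal D)$, both almost surely and in mean square. The covariance series converges locally uniformly for complex arguments, so the covariances are analytic. Condition (C) holds.

Put $\phi_0=1$ and $\phi_k(x)=1+x^k/k!$ for $k\ge1$. Since $F_0\equiv1$, $F_1(0)=1$ and $F_1(-H/2)=0$,

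$$
\boldsymbol\omega(s,0)=\sum_{k\ge0}2^{-k}Z_k\,(\phi_k(x),0)^{\mathsf T},
\qquad
\boldsymbol\omega(s,-H/2)=(Z_0,0)^{\mathsf T}.
$$

Suppose that a representing functional $L$ exists, and let $t_k=L\{(\phi_k,0)^{\mathsf T}\}$. As $\phi_k\to\phi_0$ in $C^q(\mathcal D)$, we have $t_k\to t_0$. In particular, the $t_k$ are bounded. The first component of $\boldsymbol\xi(s,-H/2)$ equals

$$
(1-t_0)Z_0-\sum_{k\ge1}2^{-k}t_kZ_k.
$$

By Proposition 1 it is uncorrelated with the surface current at every location, so

$$
1-t_0=\sum_{k\ge1}4^{-k}t_k\Big(1+\frac{x^k}{k!}\Big)\qquad\text{for all }x\in\mathcal D_x.
$$

The right side is an entire power series that is constant on an interval. Hence $t_k=0$ for all $k\ge1$, and then $t_0=1$. This contradicts $t_k\to t_0$. $\square$
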